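# Unbiased Covariance and Precision Matrix Estimation with Unknown Interconnected Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform-block covariance matrices describe high-dimensional features that form interconnected communities. Yang, Chen and Chen showed that, for normal data with known communities, block averaging gives the uniformly minimum variance unbiased estimator (UMVUE). In applications the communities are learned from the same data, and this theorem no longer applies. We construct a polynomial-time covariance estimator that is given the number of communities but not their members. It is exactly unbiased, without normality or any separation condition. For normal data with communities of comparable sizes, its entrywise variance exceeds that of the known-partition UMVUE by an amount that is exponentially small in the sample size $n$, uniformly in the dimension $p$. The exponent is optimal up to a constant. For the precision matrix, we give an unbiased estimator that is asymptotically as efficient as the known-partition UMVUE when $n\ge(1+\eta)p$ and the communities are well separated. When $n\le(1-\eta)p$, every unbiased precision estimator has exponentially large variance at the identity matrix.

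## 1. Introduction

High-throughput measurements often cluster into communities of features, with dependence both within and between communities. Yang, Chen and Chen (2023) model this pattern by a *uniform-block* covariance matrix. Their main result, Theorem 1, states that the block averages of the sample covariance matrix are UMVUEs when the data are normal and the partition is known. The result belongs to the theory of quadratic subspaces (Seely, 1971), and Archakov and Hansen (2024) give a canonical form for the model. Yang et al. leave the joint treatment of community detection and estimation to future work.

Several methods learn the partition. Bunea et al. (2020) obtain separation thresholds for exact recovery, and Eisenach et al. (2020) use exact recovery for subsequent inference. Perreault et al. (2019) learn block structure in Kendall correlation matrices, and Chen et al. (2025) develop Bayesian estimators. Exact recovery makes a plug-in estimator agree with the known-partition estimator with high probability. It does not give unbiasedness, and it requires $n$ to grow at least like $\log p$.

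The closest precedent for our approach concerns a different model. For an $s$-sparse normal mean, Jung, Ben-Haim, Hlawatsch and Eldar (2011) build unbiased estimators from functions that are odd in $s+1$ coordinates. They also show that an unknown support costs an exponentially small amount of variance at high signal strength. We adapt their pigeonhole idea to permutations. Among any $K+1$ features from $K$ communities, two are exchangeable, so a statistic that is antisymmetric in those features has mean zero. This cancellation is the one behind the column antisymmetrizers of Young tableaux (James, 1978).

We make three contributions. Firstly, we turn any equivariant clustering rule into an exactly unbiased covariance estimator. We bound its excess variance by the rule's average misclassification, so exact recovery is not needed. Secondly, we show that the exponent of the resulting remainder is optimal up to a constant, and that the number of communities must be specified exactly. Lastly, we treat the precision matrix. We correct part (3) of the theorem of Yang et al., extend the corrected statement to unknown partitions, and find a transition at $p/n=1$.

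Section 2 presents the estimators and their properties. Section 3 works through three settings, and Section 4 discusses limitations. All proofs are in the Supplementary Material.

## 2. Methodology

### *2.1 The Uniform-Block Model with an Unknown Partition*

Let $X$ be an $n\times p$ matrix with i.i.d. rows of mean zero and covariance $\Sigma$. Put $S=X^\top X/n$ and $\Omega=\Sigma^{-1}$, and fix $2\le K\le p/2$. We write $\langle C,C'\rangle=\operatorname{tr}(C^\top C')$, and use $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms.

Let $G$ be a partition of $[p]=\{1,\dots,p\}$ with blocks $G_k$ of sizes $p_k$, and let $p_{\min}=\min_k p_k$. Write $u\sim_Gv$ if $u$ and $v$ share a block. Call $G$ *proper* if it has exactly $K$ blocks and $p_{\min}\ge2$. Let $H_G$ be the group of permutations that preserve every block.

A permutation $\sigma$ acts on data, matrices and partitions by
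$$
(X^\sigma)_{iu}=X_{i,\sigma u},\qquad (C^\sigma)_{uv}=C_{\sigma u,\sigma v},\qquad u\sim_{G^\sigma}v\iff \sigma u\sim_G\sigma v .
$$
Thus $(C^\sigma)^\rho=C^{\sigma\rho}$, and similarly for partitions.

The matrix $\Sigma$ is *uniform-block for $G$* if $\Sigma_{uv}=a_k1\{u=v\}+b_{kl}$ for $u\in G_k$, $v\in G_l$. Equivalently, $\Sigma^\sigma=\Sigma$ for all $\sigma\in H_G$. The law $N(0,\Sigma)$ is then *$G$-exchangeable*, meaning invariant under $H_G$.

Let $\mathcal U_K$ be the set of positive definite matrices that are uniform-block for some partition into at most $K$ blocks of size at least two. Define the scale and the separation by
$$
M=\max_u\Sigma_{uu},\qquad \alpha=M^{-1}\min_{u\not\sim_Gv}\|\Sigma^{(u\,v)}-\Sigma\|_{\max}\le2 .
$$
Let $\mathcal U_K^*\subset\mathcal U_K$ consist of the matrices with $G$ proper and $\alpha>0$. The condition $\alpha>0$ says that no two blocks can be merged, so $\Sigma$ determines $G$.

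Block averaging is the map $\pi_GC=|H_G|^{-1}\sum_{\sigma\in H_G}C^\sigma$. The entry $(\pi_GC)_{uv}$ is the average of $C$ over
$$
O_G(u,v)=\{(u',v'):u'\sim_Gu,\ v'\sim_Gv,\ \text{and } u'=v' \text{ iff } u=v\}.
$$
The estimator of Yang et al. is $\widetilde\Sigma=\pi_GS$. We call it the *oracle*. Parts (1) and (2) of their theorem say that it is the UMVUE for normal data with $G$ known. The parameters $a_k$ and $b_{kl}$ are entries of $\Sigma$ or differences of two entries, so we work with entries.

A *clustering rule* is a possibly randomized map $\Gamma$ from data matrices to partitions. We require equivariance: for fixed $X$, the partitions $\Gamma(X^\sigma)$ and $\Gamma(X)^\sigma$ have the same law. Any rule becomes equivariant if the columns are randomly shuffled first and the shuffle is undone afterwards. For $G$-exchangeable rows,
$$
(S^\sigma,\Gamma^\sigma)\overset d=(S,\Gamma)\qquad(\sigma\in H_G). \tag{1}
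$$

One concrete rule combines the covariance differences of Bunea et al. (2020) with the farthest-first traversal of Gonzalez (1985).

**Rule $\mathsf F_q$** ($K\le q\le p$). Draw a uniform $q$-subset $Q\subset[p]$ and put
$$
d(u,v)=\max\Big\{|S_{uu}-S_{vv}|,\ \max_{c\in Q\setminus\{u,v\}}|S_{uc}-S_{vc}|\Big\}.
$$
Choose $K$ distinct centres in $Q$. The first is uniform, and each later one maximizes its smallest $d$-value to the earlier centres. Assign every other feature to a nearest centre. Break all ties uniformly at random.

### *2.2 Covariance Matrix Estimation with an Unknown Partition*

Let $P$ be a proper *pilot* partition. From each block $P_l$, draw a uniform ordered pair $(x_l,y_l)$ of distinct elements, called *seeds*. For a transposition $\tau=(i\ j)$ with $i,j\in P_k$, put
$$
J_\tau=\{i,j\}\cup\{x_l:l\ne k\},\qquad N_\tau=J_\tau\cup\{y_l:l\ne k\}.
$$
For a symmetric matrix $S$ and a partition $\Gamma$, define
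$$
U_\tau(S,\Gamma)=\sum_{\sigma\in\operatorname{Sym}(J_\tau)}\operatorname{sgn}(\sigma)\,1\{\Gamma^\sigma\text{ and }P\text{ agree on }N_\tau\}\,S^\sigma . \tag{2}
$$
Here two partitions *agree* on a set if they induce the same partition of it. We set $(i\ i)=\mathrm{id}$ and $U_{\mathrm{id}}=0$.

**Lemma 1.**

1. *$U_\tau$ is either zero or $\pm(S^\sigma-S^{\sigma\tau})$ for some $\sigma\in\operatorname{Sym}(J_\tau)$ with $\sigma i\sim_\Gamma\sigma j$. If $\Gamma$ and $P$ agree on $N_\tau$, then $U_\tau=S-S^\tau$.*
2. *If $G$ has at most $K$ blocks, there is $\omega\in H_G$, depending only on $G$ and $J_\tau$, such that $U_\tau(S^\omega,\Gamma^\omega)=-U_\tau(S,\Gamma)$.*

So $U_\tau$ has mean zero even if the pilot is wrong, and it equals $S-S^\tau$ when the two clusterings agree.

Two such differences move any entry to any other entry of its orbit. For $(u',v')\in O_P(u,v)$, let $\tau=(u\ u')$, $z=\tau v$ and $\tau'=(z\ v')$. Then $\tau'$ fixes $u'$, so
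$$
(S-S^\tau)_{uv}+(S-S^{\tau'})_{u'z}=S_{uv}-S_{u'v'}. \tag{3}
$$
Define a symmetric matrix $\Phi(S,\Gamma;P)$ by setting, for $u\le v$,
$$
\Phi_{uv}=S_{uv}-\frac1{|O_P(u,v)|}\sum_{(u',v')\in O_P(u,v)}\big\{(U_\tau)_{uv}+(U_{\tau'})_{u'z}\big\}. \tag{4}
$$
If $P$ is not proper, set $\Phi=S$.

We now use standard cross-fitting. Let $n$ be even and split the rows into two halves. Let $S_1,S_2$ be their sample covariance matrices and $\Gamma_1,\Gamma_2$ their clusterings, with all auxiliary randomizations independent. The proposed estimator is
$$
\widehat\Sigma=\tfrac12\{\Phi(S_1,\Gamma_1;\Gamma_2)+\Phi(S_2,\Gamma_2;\Gamma_1)\}. \tag{5}
$$
In (2), $\sigma x_l$ must be the unique $\Gamma$-partner of $y_l$ in $N_\tau$. The nonzero terms can therefore be read off directly, and (5) is computable in polynomial time from $\Gamma_1,\Gamma_2$.

To measure clustering error, let $G$ be proper. Suppose $\Gamma$ has $K$ blocks that can be numbered $B_1,\dots,B_K$ so that $\bigcup_k(G_k\setminus B_k)$ has fewer than $p_{\min}/2$ elements. This numbering is unique. Call the union $D(\Gamma)$ and put $\ell(\Gamma)=2|D(\Gamma)|/p_{\min}$. If there is no such numbering, put $D(\Gamma)=[p]$ and $\ell(\Gamma)=1$.

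**Theorem 1 (Optimal properties with an unknown partition).**

1. *Suppose the rows have finite second moments and are $G$-exchangeable for some $G$ with at most $K$ blocks. For every clustering rule, $\mathrm E(\widehat\Sigma\mid\widetilde\Sigma)=\widetilde\Sigma$. Hence $\widehat\Sigma$ is exactly unbiased. If fourth moments are finite, then for every $C$,*
$$
\operatorname{var}\langle C,\widehat\Sigma\rangle=\operatorname{var}\langle C,\widetilde\Sigma\rangle+\mathrm E\langle C,\widehat\Sigma-\widetilde\Sigma\rangle^2 .
$$
2. *Suppose also that $G$ is proper. Put $\varepsilon=\mathrm E\,\ell(\Gamma_1)$ and $\mu_r=\max_u(\mathrm E|X_{1u}|^{4r})^{1/r}$. For every $r>1$ with $\mu_r<\infty$ and all $u,v$,*
$$
\mathrm E(\widehat\Sigma_{uv}-\widetilde\Sigma_{uv})^2\le288\,K\mu_r\,\varepsilon^{1-1/r}.
$$
3. *Suppose the rows are normal, $\Sigma\in\mathcal U_K^*$ and $p_{\min}\ge\beta p>0$. Use $\mathsf F_q$ with $q=\min\{p,2\lceil n/\beta\rceil\}$. For an absolute constant $C_0$ and all $u,v$,*
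$$
0\le\operatorname{var}(\widehat\Sigma_{uv})-\operatorname{var}(\widetilde\Sigma_{uv})\le C_0KM^2\min(p,n/\beta)\,e^{-n\alpha^2/512}.
$$
4. *With $\mathsf F_p$, for every $\Sigma\in\mathcal U_K$ and every data set,*
$$
\|\widehat\Sigma-\Sigma\|_{\max}\le13\max_{h=1,2}\|S_h-\Sigma\|_{\max}.
$$

Parts (1) and (2) use equivariance only through identity (1). If $G$ is known and proper, the constant rule $\Gamma\equiv G$ satisfies that identity and gives $\widehat\Sigma=\widetilde\Sigma$. The estimator of Yang et al. is thus a special case. Part (4) shows that the estimator remains stable when the communities cannot be distinguished.

The next theorem limits how much more is possible. Write $\phi_\Sigma$ for the $N(0,\Sigma)$ density.

**Theorem 2 (Sharpness).** *Let the rows be normal.*

1. *For every proper $G$ and $0<\alpha\le1/4$, there are $\Sigma\in\mathcal U_K^*$ with partition $G$, scale $1$ and separation $\alpha$, and an index $u$, with the following property. Every estimator $T$ that is unbiased for the covariance matrix on $\mathcal U_K$ satisfies*
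$$
\operatorname{var}(T_{uu})-\operatorname{var}(\widetilde\Sigma_{uu})\ge\tfrac14\alpha^2e^{-2n\alpha^2}.
$$
2. *Fix any $\Sigma\in\mathcal U_K^*$ and let $n\to\infty$. Put*
$$
\mathcal I=\min_{\sigma:\,G^\sigma\ne G}\ \max_{0\le s\le1}\Big(-\log\int\phi_\Sigma^s\phi_{\Sigma^\sigma}^{1-s}\Big),\qquad \mathcal R_n(T)=\max_\sigma\mathrm E_{\Sigma^\sigma}\|T-\pi_{G^\sigma}S\|_F^2 .
$$
*Every estimator, biased or not, has $\mathcal R_n(T)\ge e^{-n\mathcal I-o(n)}$. For a clustering rule depending only on the orbit $\{\Sigma^\sigma\}$, we have $\mathcal R_n(\widehat\Sigma)\le e^{-n\mathcal I/2+o(n)}$.*
3. *Suppose $T$ is unbiased on $\mathcal U_{K+1}$. If $\Sigma\in\mathcal U_K^*$ and $u\ne v$ share a block of size at least four, then $\operatorname{var}(T_{uv})\ge\operatorname{var}(S_{uv})$.*

### *2.3 Precision Matrix Estimation with an Unknown Partition*

In this subsection the rows are normal. We first recall the canonical form for a known proper $G$ (Archakov and Hansen, 2024). Let $V$ have columns $1_{G_k}/\sqrt{p_k}$. Let $\Pi_k$ project onto the vectors that are supported on $G_k$ and sum to zero. Then
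$$
\Sigma=\sum_ka_k\Pi_k+V\Delta V^\top,\qquad\widetilde\Sigma=\sum_k\widetilde a_k\Pi_k+V\widetilde\Delta V^\top,
$$
where $\Delta=V^\top\Sigma V$, $\widetilde\Delta=V^\top SV$ and $\widetilde a_k=\operatorname{tr}(\Pi_kS)/(p_k-1)$.

Put $\nu_k=n(p_k-1)$. The statistics $\widetilde a_k\sim a_k\chi^2_{\nu_k}/\nu_k$ and $n\widetilde\Delta\sim\mathrm{Wishart}_K(n,\Delta)$ are independent, complete and sufficient. By the inverse Wishart mean and the Lehmann–Scheffé theorem, the UMVUE of $\Omega$ for $n\ge K+4$ is
$$
\widetilde\Omega_G=\sum_k\frac{\nu_k-2}{\nu_k\widetilde a_k}\Pi_k+\frac{n-K-1}{n}V\widetilde\Delta^{-1}V^\top. \tag{6}
$$
Part (3) of Theorem 1 of Yang et al. asserts that $\widetilde\Sigma^{-1}$ is the UMVUE. That estimator lacks the correction factors in (6) and is biased. The correction is a classical calculation, and we take (6) as the oracle.

Because (6) is nonlinear, we use a statistic that checks the whole pilot partition at once.

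**Lemma 2.** *Let $P$ be proper with all blocks of size at least $\beta p>0$, and let $t=\lceil2/\beta\rceil$. There is an explicit function $\xi_P$ of $t$ partitions, with values in $\{-1,0,1\}$, that has two properties.*

1. *$\xi_P(P,\dots,P)=1$.*
2. *If $G\ne P$ has at most $K$ blocks and $\Gamma_1,\dots,\Gamma_t$ are independent with $H_G$-invariant laws, then $\mathrm E\,\xi_P(\Gamma_1,\dots,\Gamma_t)=0$.*

Cluster $t+1$ disjoint batches of $m$ rows to obtain $P,\Gamma_1,\dots,\Gamma_t$. Put $\xi=\xi_P(\Gamma_1,\dots,\Gamma_t)$ if $P$ meets the conditions of Lemma 2, and $\xi=0$ otherwise. Suppose $n'=n-(t+1)m\ge p+4$ rows remain, and mark statistics computed from them with a prime. Define
$$
\widehat\Omega=\xi\,\widetilde\Omega'_P+(1-\xi)\frac{n'-p-1}{n'}(S')^{-1}, \tag{7}
$$
where the first term is omitted if $\xi=0$.

**Theorem 3 (A transition for the precision matrix).**

1. *For every $\Sigma\in\mathcal U_K$, the estimator $\widehat\Omega$ is unbiased and $\mathrm E\|\widehat\Omega\|^2\le3(n\operatorname{tr}\Omega)^2$.*
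2. *Use $\mathsf F_p$, and let $\Sigma\in\mathcal U_K^*$ with $p_{\min}\ge\beta p$. All parameters may vary as $n\to\infty$. Suppose*
$$
\limsup p/n<1,\qquad\|\Sigma\|\|\Omega\|\le n^{O(1)},\qquad m\alpha^2/\log n\to\infty,\qquad m=o(\beta n).
$$
*Then $\operatorname{var}(\widehat\Omega_{uv})/\operatorname{var}\{(\widetilde\Omega_G)_{uv}\}\to1$ uniformly in $u,v$.*
3. *Let $n<p$, and let $T$ be any estimator that is unbiased for $\Omega$ on $\mathcal U_K$. At every $\Sigma\in\mathcal U_K$, with $\lambda$ its smallest eigenvalue,*
$$
\operatorname{var}(\operatorname{tr}T)\ge\frac1{4\lambda^2}\det(\Sigma/\lambda)^{-n/2}\exp\Big\{\frac{(p-n)^2}{8p}\Big\}.
$$

## 3. Examples

The following scenarios are consequences of the theorems for normal data.

### *3.1 Scenario 1: A Small $K$ and an Arbitrary Dimension*

Fix $K$, $\beta$ and the parameters $a_k,b_{kl}$, with $\alpha>0$ and all $b_{kk}>0$. For $u\in G_k$ and $v\in G_l$, the entry $\widetilde\Sigma_{uv}$ is $\widetilde\Delta_{kl}/\sqrt{p_kp_l}$ plus an independent term. Its variance is therefore at least $b_{kk}b_{ll}/n$. Theorem 1 gives
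$$
\frac{\operatorname{var}(\widehat\Sigma_{uv})}{\operatorname{var}(\widetilde\Sigma_{uv})}=1+O\big(n^2e^{-n\alpha^2/512}\big)\quad\text{uniformly in }p .
$$
No relation between $n$ and $\log p$ is needed.

### *3.2 Scenario 2: A Large $K$*

Let $K>n$ with equal block sizes, so that $\beta=1/K$, and let every $b_{kk}/M$ be bounded away from zero. The same variance ratio tends to one if $n\alpha^2/\log K\to\infty$. The matrix $(b_{kl})$ need not be sparse.

### *3.3 Scenario 3: A High-Dimensional Precision Matrix*

Let all $a_k$ equal $a$, and let $(b_{kl})$ be positive semidefinite. Then $\lambda=a$ and $\det(\Sigma/a)\le(pM/a)^K$. If $p\ge10nK\log(pM/a)$, Theorem 3(3) gives
$$
\operatorname{var}(\operatorname{tr}T)\ge e^{p/16}/(4a^2)
$$
for every unbiased $T$, whatever the separation. With $G$ known and $n\ge2K+6$, formula (9) below gives variance $O\{p/(na^2)\}$. Thus, on the same matrices, an unknown partition can be almost free for unbiased covariance estimation and exponentially costly for unbiased precision estimation.

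## 4. Discussion

The unbiasedness in the theorem of Yang et al. can be retained without a known partition and without normality. For normal data, the minimum variance is retained up to an exponentially small remainder, which cannot be removed.

Some limitations remain. The constants in the upper and lower exponents differ, by a factor of two in Theorem 2(2). For $n<p$, Theorem 3(3) is informative only where $\det(\Sigma/\lambda)$ is not too large, and we do not determine the best variance at other matrices. Our estimators need not be positive definite when the clusterings disagree. They are also randomized, although averaging over the auxiliary randomness preserves unbiasedness and cannot increase variance.

## Supplementary Material: Proofs

### A.1 Proof of Lemma 1

(1) On $N_\tau$, the partition $P$ consists of the pairs $\{i,j\}$ and $\{x_l,y_l\}$ for $l\ne k$. Suppose $\sigma$ contributes to (2), and let $\rho\in\operatorname{Sym}(J_\tau)$. Then $\sigma\rho$ contributes exactly when $\rho$ preserves this pairing. Such a $\rho$ fixes every $y_l$, hence every $x_l$, so $\rho\in\{\mathrm{id},\tau\}$. The contributing permutations are therefore exactly $\sigma$ and $\sigma\tau$. Also, $i\sim_Pj$ gives $\sigma i\sim_\Gamma\sigma j$. If $\Gamma$ and $P$ agree on $N_\tau$, we may take $\sigma=\mathrm{id}$.

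(2) Since $|J_\tau|=K+1$, two elements of $J_\tau$ share a block of $G$. Let $\omega$ transpose them, and reindex the sum defining $U_\tau(S^\omega,\Gamma^\omega)$ by $\omega\sigma$. ∎

### A.2 Proof of Theorem 1

**Unbiasedness.** Let $\mathcal F$ be generated by the second half of the data, $\Gamma_2$, the seeds drawn from $\Gamma_2$, and $\pi_GS_1$. The first three are independent of $(S_1,\Gamma_1)$, and the last is $H_G$-invariant. By (1), the conditional law of $(S_1,\Gamma_1)$ given $\mathcal F$ is $H_G$-invariant.

Hence $\mathrm E(S_1\mid\mathcal F)=\pi_GS_1$, and Lemma 1(2) gives $\mathrm E(U_\tau\mid\mathcal F)=0$. It follows that $\mathrm E\{\Phi(S_1,\Gamma_1;\Gamma_2)\mid\mathcal F\}=\pi_GS_1$. Exchanging the halves and using the tower property gives
$$
\mathrm E(\widehat\Sigma\mid\pi_GS_1,\pi_GS_2)=\widetilde\Sigma .
$$
This proves part (1), the variance identity being the law of total variance.

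**Excess variance.** Write $(S,\Gamma,P)$ for $(S_1,\Gamma_1,\Gamma_2)$. By convexity and symmetry, it suffices to bound $\mathrm E\{\Phi_{uv}-(\pi_GS)_{uv}\}^2$ for $u\le v$. We use three facts.

(a) *For fixed $x$, $\Pr\{x\in D(\Gamma)\}\le\varepsilon$, and likewise for $P$.* The law of $D(\Gamma)$ is $H_G$-invariant. For $x\in G_k$, the probability therefore equals $\mathrm E|D(\Gamma)\cap G_k|/p_k\le\mathrm E\,\ell(\Gamma)$.

(b) *If $\ell(P)<1$, then $P$ is proper, and the seeds meet $D(P)$ with conditional probability at most $2\ell(P)$.* Indeed, $|P_k|>p_k/2\ge1$, and $\sum_k|D(P)\cap P_k|/|P_k|\le\ell(P)$.

(c) Given $P$, draw $(u',v')$ and $(u'',v'')$ from a maximal coupling of the uniform laws on $O_P(u,v)$ and $O_G(u,v)$, independently of everything else. *If $u,v\notin D(P)$, then with conditional probability at least $1-2\ell(P)$ the two pairs coincide and avoid $D(P)$.* To see this, note that the two orbits contain the same pairs avoiding $D(P)$. Under either law, each coordinate is uniform on a block and lies in $D(P)$ with probability at most $\ell(P)$. Both laws are thus constant on the common set and give it mass at least $1-2\ell(P)$.

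Let $N$ consist of $u,v,u',v',u'',v''$ and the seeds. Then $|N|\le2K+6$, and $N$ is independent of $(S,\Gamma)$. Put
$$
Y=S_{uv}-(U_\tau)_{uv}-(U_{\tau'})_{u'z}-S_{u''v''},
$$
omitting the seeds and the $U$ terms if $P$ is not proper. The average of $Y$ over the coupling is $\Phi_{uv}-(\pi_GS)_{uv}$. By Jensen's inequality, it suffices to bound $\mathrm EY^2$.

Let $\mathcal E$ be the event that $(u',v')=(u'',v'')$ and $N$ avoids $D(P)\cup D(\Gamma)$. On $\mathcal E$, the pilot is proper, and both $P$ and $\Gamma$ agree with $G$ on $N\supset N_\tau\cup N_{\tau'}$. Lemma 1(1) and (3) then give $Y=0$. Moreover,
$$
\Pr(\mathcal E^c)\le2\varepsilon+2\varepsilon+2\varepsilon+(2K+6)\varepsilon .
$$
The four terms come from (a) applied to $u,v$ and $P$, from (b), from (c), and from (a) applied to $N$ and $\Gamma$.

By Lemma 1(1), $Y$ is a signed sum of at most six entries of $S$ with indices in $N$. Since $S$ is positive semidefinite, $|Y|\le6\max_{x\in N}S_{xx}$. Jensen's inequality gives $\mathrm ES_{xx}^{2r}\le\mu_r^r$. By Hölder's inequality,
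$$
\mathrm EY^2\le36(2K+6)^{1/r}\mu_r\{(2K+12)\varepsilon\}^{1-1/r}\le288K\mu_r\varepsilon^{1-1/r}.
$$
This proves part (2).

**The rule $\mathsf F_q$.** Let $S$ be computed from $m$ normal rows. The product $X_{1u}X_{1c}$ has the law of $\lambda_1Z_1^2+\lambda_2Z_2^2$, where the $Z_i$ are independent standard normals and $|\lambda_1|+|\lambda_2|\le M$. Since $\log\mathrm Ee^{s(Z_1^2-1)}\le2s^2$ for $|s|\le1/4$, Chernoff's bound gives
$$
\Pr(|S_{uc}-\Sigma_{uc}|\ge\alpha M/4)\le2\kappa,\qquad\kappa=e^{-m\alpha^2/128}.
$$

Call $u$ *accurate* if $|S_{uc}-\Sigma_{uc}|<\alpha M/4$ for all $c\in Q\cup\{u\}$. Given $Q$, this fails with probability at most $2(q+1)\kappa$. Let $\mathcal A$ be the event that $Q$ contains at least two elements of every block.

Take accurate $u$ and $v$. If $u\sim_Gv$, then $d(u,v)<\alpha M/2$. If $u\not\sim_Gv$ and $\mathcal A$ holds, then $Q\setminus\{u,v\}$ meets every block. The population version of $d(u,v)$ then equals $\|\Sigma^{(u\,v)}-\Sigma\|_{\max}$, so $d(u,v)>\alpha M/2$.

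Suppose $\mathcal A$ holds and all of $Q$ is accurate. Then the centres lie in distinct blocks, and every accurate feature is assigned correctly. So $\ell(\Gamma)$ is at most $2/p_{\min}$ times the number of inaccurate features. Consequently
$$
\varepsilon\le\Pr(\mathcal A^c)+2(q+1)(q+2/\beta)\kappa .
$$
When $q=p$, the event $\mathcal A$ is certain, and we also have
$$
\varepsilon\le\Pr(\Gamma\ne G)\le2p^2\kappa. \tag{8}
$$

If $q<p$, split $Q$ at random into two halves. Each half misses a given block with probability at most $(1-\beta)^{q/2}\le e^{-n}$. Thus $\Pr(\mathcal A^c)\le2Ke^{-n}$.

Now take $m=n/2$. Since $n/\beta\ge2K\ge4$, we have $q+1\le3n/\beta$ and $q+2/\beta\le4n/\beta$. Hence $\varepsilon\le25(n/\beta)^2\kappa$. Using (8) when $p\le n/\beta$, we get
$$
\varepsilon\le25\min(p,n/\beta)^2e^{-n\alpha^2/256}.
$$
Parts (1) and (2), with $r=2$ and $\mu_2=\sqrt{105}\,M^2$, now prove part (3).

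**Stability.** Consider one half of the data, and put $e=\|S-\Sigma\|_{\max}$. For $q=p$ we have $d(u,v)=\|S^{(u\,v)}-S\|_{\max}$, which is at most $2e$ if $u\sim_Gv$.

Let $u$ be a non-centre whose nearest centre has $d$-value $\rho$. By the choice of centres, all pairs among $u$ and the $K$ centres have $d$-value at least $\rho$. Two of these $K+1$ features share a block of $G$, so $\rho\le2e$. The identity $(u\ v)=(u\ c)(v\ c)(u\ c)$, with $c$ the common centre, then shows that $d(u,v)\le6e$ whenever $u\sim_\Gamma v$.

By Lemma 1(1), a nonzero $U_\tau$ equals $\pm(S-S^{(\sigma i\ \sigma j)})^\sigma$ with $\sigma i\sim_\Gamma\sigma j$. Hence $\|U_\tau\|_{\max}\le6e$, and (4) gives $\|\Phi-\Sigma\|_{\max}\le13e$. This proves part (4). ∎

### A.3 Proof of Theorem 2

(1) We use the two-point argument of Chapman and Robbins (1951). Let $\Sigma$ be block diagonal, with blocks $I$ on $G_1$, $(1-\alpha)I$ on $G_2$, and $(I+11^\top)/2$ on each other $G_k$. Its scale is $1$ and its separation is $\alpha$. Take $u\in G_1$ and $v\in G_2$. Put $\Sigma'=\Sigma^{(u\,v)}\in\mathcal U_K$ and $Z=T_{uu}-\widetilde\Sigma_{uu}$.

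We may assume $\operatorname{var}_\Sigma(T_{uu})<\infty$. The variable $Z$ has mean zero throughout the model with partition $G$. By completeness, it is uncorrelated with $\widetilde\Sigma_{uu}$, so the excess variance equals $\mathrm E_\Sigma Z^2$. On the other hand,
$$
|\mathrm E_{\Sigma'}Z|=\alpha(1-1/p_1)\ge\alpha/2 .
$$
The sample likelihood ratio $L$ of $\Sigma'$ to $\Sigma$ satisfies
$$
\mathrm E_\Sigma L^2=\Big[(1-\alpha^2)\Big\{1-\frac{\alpha^2}{(1-\alpha)^2}\Big\}\Big]^{-n/2}\le e^{2n\alpha^2},
$$
because $-\log(1-x)\le9x/8$ for $0\le x\le1/9$. Applying the Cauchy–Schwarz inequality to $\mathrm E_\Sigma(ZL)$ finishes the proof.

(2) Let $\sigma$ and $s$ attain $\mathcal I$; then $0<s<1$. Let $f$ and $g$ be the sample densities under $\Sigma$ and $\Sigma^\sigma$. The function $h=e^{n\mathcal I}f^sg^{1-s}$ is the density of $n$ i.i.d. nondegenerate normal rows. By optimality of $s$, the statistic $\Lambda=\log(f/g)$ is a sum of i.i.d. centred variables under $h$. Also, $\min(f,g)\ge e^{-n\mathcal I-|\Lambda|}h$. Therefore
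$$
2\mathcal R_n(T)\ge\tfrac12\int\|(\pi_G-\pi_{G^\sigma})S\|_F^2\min(f,g)\ge\tfrac12e^{-n\mathcal I}\,\mathrm E_h\big\{\|(\pi_G-\pi_{G^\sigma})S\|_F^2\,e^{-|\Lambda|}\big\}.
$$
The map $\pi_G-\pi_{G^\sigma}$ is nonzero on symmetric matrices. By the central limit theorem, with $h$-probability tending to one, the norm is at least $1/n$ and $|\Lambda|\le n^{2/3}$. This gives the lower bound.

For the upper bound, choose $\sigma$ uniformly among the maximizers of the likelihood of $\Sigma^\sigma$, and output $G^\sigma$. This rule is equivariant. Chernoff's bound and a union bound give $\varepsilon\le p!\,e^{-n\mathcal I/2}$ at every point of the orbit. Apply Theorem 1(2) with $r$ arbitrarily large.

(3) Let $G'$ be obtained from $G$ by splitting off $\{u,v\}$ as a new block. The model with partition $G'$ contains $\Sigma$ and lies in $\mathcal U_{K+1}$. In that model, the UMVUE of $\Sigma_{uv}$ is $(\pi_{G'}S)_{uv}=S_{uv}$. ∎

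### A.4 Proof of Lemma 2

A *transversal* is a set with exactly one element from each block. Order the elements of each $P_k$, and start with the transversal $R_0$ of first elements. At time $j/|P_k|$, for $1\le j<|P_k|$, replace the $j$th element of $P_k$ by the next one. Perform simultaneous replacements one at a time. This produces transversals $R_0,\dots,R_{p-K}$, with consecutive ones differing in one element.

While a given element of $P_k$ is present, block $l\ne k$ undergoes at most $|P_l|/|P_k|+1$ replacements. The element thus lies in at most $p/|P_k|+K-1\le t$ consecutive transversals. It follows that distinct transversals with indices congruent modulo $t$ are disjoint. Each residue class contains at most $\lceil p/t\rceil\le\lceil|P_k|/2\rceil<|P_k|$ transversals, so it leaves an element of every block uncovered.

For $h=1,\dots,t$, let $\mathcal C_h=\prod_{i\equiv h\ (\mathrm{mod}\ t)}\operatorname{Sym}(R_i)$, and define
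$$
\xi_P=\prod_{h=1}^t\ \sum_{\sigma\in\mathcal C_h}\operatorname{sgn}(\sigma)\,1\{\Gamma_h^\sigma=P\}.
$$
Suppose $\rho\in\mathcal C_h$ satisfies $P^\rho=P$. It fixes an element of every block, so it preserves every block. It also preserves the transversals of its residue class, so it is the identity. Each sum therefore has at most one nonzero term, and it equals $1$ when $\Gamma_h=P$. This proves the range of $\xi_P$ and property (1).

Now let $G$ have at most $K$ blocks. If no $R_i$ contains two elements of one block of $G$, then $G$ has exactly $K$ blocks and every $R_i$ is a transversal of $G$. Each replacement then exchanges two elements of the same block of $G$. So $P$ refines $G$, and hence $P=G$.

Thus, if $P\ne G$, some $\mathcal C_h$ contains a transposition $\omega\in H_G$. Replacing $\Gamma_h$ by $\Gamma_h^\omega$ preserves the joint law and changes the sign of $\xi_P$. This proves property (2). ∎

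### A.5 Proof of Theorem 3

**Unbiasedness.** Put $W=(n'-p-1)(S')^{-1}/n'$, which is unbiased for $\Omega$, and put $\zeta=\operatorname{tr}\{(S')^{-1}\}$. The matrix $\pi_PS'$ is an average of orthogonal conjugates of $S'$, and $0\preceq\widetilde\Omega'_P\preceq(\pi_PS')^{-1}$. Hence both $\|W\|$ and $\|\widetilde\Omega'_P\|$ are at most $\zeta$.

Since $\{(S')^{-1}\}_{uu}\sim n'\Omega_{uu}/\chi^2_{n'-p+1}$, Minkowski's inequality gives
$$
\mathrm E\zeta^2\le\frac{(n'\operatorname{tr}\Omega)^2}{(n'-p-1)(n'-p-3)}\le\frac{(n\operatorname{tr}\Omega)^2}{3}.
$$
The moment bound follows from $\|\widehat\Omega\|\le3\zeta$.

If $P$ fails the conditions of Lemma 2, then $\widehat\Omega=W$. Otherwise, independence of the batches gives
$$
\mathrm E(\widehat\Omega\mid P)=\Omega+\mathrm E(\xi\mid P)\,\mathrm E(\widetilde\Omega'_P-W\mid P).
$$
The first factor vanishes if $P\ne G$, by Lemma 2. The second vanishes if $P=G$, by (6). This proves part (1).

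**Efficiency.** If all $t+1$ clusterings equal $G$, then $\widehat\Omega=\widetilde\Omega'_G$. Otherwise the difference has norm at most $4\zeta$, and $\zeta$ is independent of the clusterings. By (8),
$$
\mathrm E\|\widehat\Omega-\widetilde\Omega'_G\|^2\le11(t+1)p^2(n\operatorname{tr}\Omega)^2e^{-m\alpha^2/128}.
$$

For symmetric $C$, put $F=\Delta^{-1/2}V^\top CV\Delta^{-1/2}$. The second moments of the inverse Wishart law (von Rosen, 1988) give
$$
\operatorname{var}\langle C,\widetilde\Omega_G\rangle=\sum_k\frac{2(\operatorname{tr}C\Pi_k)^2}{a_k^2(\nu_k-4)}+\frac{2(\operatorname{tr}F)^2+2(n-K-1)\operatorname{tr}(F^2)}{(n-K)(n-K-3)}. \tag{9}
$$
We have $n'/n\to1$ and $K\le p/2\le n/2$. Replacing $n$ by $n'$ therefore multiplies each nonnegative term in (9) by $1+o(1)$, uniformly.

Take $C=(e_ue_v^\top+e_ve_u^\top)/2$. Then $\operatorname{tr}(F^2)\ge1/(2p^2\|\Sigma\|^2)$, so (9) is at least $1/(np^2\|\Sigma\|^2)$. The ratio of $\mathrm E\|\widehat\Omega-\widetilde\Omega'_G\|^2$ to (9) is thus at most $n^{O(1)}e^{-m\alpha^2/128}\to0$. The triangle inequality in $L^2$ proves part (2).

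**Lower bound.** We use the Hilbert space method of Barankin (1949), which Jung, Schmutzhard, Hlawatsch and Hero (2011) applied to covariance models. The kernel below is the familiar one from spiked Wishart testing (Perry et al., 2018).

Let $f=\mathrm E(\operatorname{tr}T\mid X)$, whose variance is at most that of $\operatorname{tr}T$. Since $\Sigma\succeq\lambda I$, the sample density under $\lambda I$ is at most $\det(\Sigma/\lambda)^{n/2}$ times that under $\Sigma$. Hence
$$
\operatorname{var}_{\lambda I}(f)\le\mathrm E_{\lambda I}(f-\mathrm E_\Sigma f)^2\le\det(\Sigma/\lambda)^{n/2}\operatorname{var}_\Sigma(f).
$$
After rescaling, it suffices to treat $\Sigma=I$, and we may assume $\mathrm E_If^2<\infty$.

Let $\mathcal Z$ be the set of $z\in\{\pm1\}^p$ in which neither sign occurs exactly once. Because $p\ge4$, it contains at least half of the cube. For $z\in\mathcal Z$ and $|\theta|<1$, the matrix $I+\theta zz^\top/p$ lies in $\mathcal U_2\subset\mathcal U_K$. With $y_z=\|Xz\|_2^2/(2p)$, its likelihood ratio with respect to $I$ is
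$$
L_{\theta,z}=(1+\theta)^{-n/2}e^{\theta y_z/(1+\theta)}=\sum_{d\ge0}\theta^dh_{d,z},\qquad h_{d,z}=(-1)^d\mathcal L_d^{(n/2-1)}(y_z).
$$
This is the generating function of the Laguerre polynomials.

Write $(x)_d=x(x+1)\cdots(x+d-1)$. Under $I$, the variable $y_z$ has the Gamma$(n/2)$ law. So the $h_{d,z}$ are orthogonal in $d$, with squared norms $(n/2)_d/d!$, and the series converges absolutely in $L^2$. A Gaussian integral gives
$$
\mathrm E_I(L_{\theta,z}L_{\theta',z'})=\{1-\theta\theta'(z^\top z'/p)^2\}^{-n/2}.
$$
Comparing coefficients,
$$
\mathrm E_I(h_{d,z}h_{d,z'})=\frac{(n/2)_d}{d!}(z^\top z'/p)^{2d}.
$$

Unbiasedness says that $\mathrm E_I(fL_{\theta,z})=p-1+(1+\theta)^{-1}$. Hence $\mathrm E_I(fh_{d,z})=(-1)^d$ for $d\ge1$. Let $\bar h_d$ be the average of $h_{d,z}$ over $z\in\mathcal Z$. It has mean zero, so the Cauchy–Schwarz inequality gives $\operatorname{var}_I(f)\ge1/\mathrm E_I\bar h_d^2$.

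For independent uniform sign vectors, $\mathrm E(z^\top z')^{2d}\le(2d-1)!!\,p^d\le2^dd!\,p^d$. Restricting both vectors to $\mathcal Z$ costs at most a factor of $4$. Therefore
$$
\mathrm E_I\bar h_d^2\le4\prod_{j=0}^{d-1}\frac{n+2j}{p}.
$$
Take $d=\lceil(p-n)/4\rceil$. Each factor is then at most $1-(p-n)/(2p)$, so
$$
\mathrm E_I\bar h_d^2\le4\exp\{-(p-n)^2/(8p)\}.
$$
This proves part (3). ∎
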